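# How Many Contracts Does Cooperative Security Need? A Tight Exponent from Fractional Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked firms that secure themselves jointly must divide the cost, preferably through contracts between direct partners. Gopalakrishnan and Sankaranarayanan showed that a fixed finite list of contract formulas does this stably whenever their *agreeable allocation* exists. We determine how fast the list must grow to cover the remaining cases. Fix a connected network, let all cost parameters lie in $[0,1]$, and suppose that securing every firm beats each alternative by at least $\varepsilon$. Let each contract be an arbitrary function of the parameters of its two parties, including the costs of their links. We prove that the smallest menu of network-wide contract schedules containing a stable schedule for every such instance has size $(1/\varepsilon)^{\gamma^*-1}$, up to a polylogarithmic factor, where $\gamma^*$ is the fractional domination number of the network. The lower bound rests on an entropy inequality and uses only individual rationality. The matching construction has firms pay one another in coprime denominations. It can beat every menu of affine contracts: on a ring of four firms, the exponents are $1/3$ and $1$. A menu of bounded size exists exactly when the network has no induced path or cycle on four firms. Finally, if firms within distance $\delta$ may contract, bounded menus exist on all $n$-firm networks exactly when $\delta\ge\lfloor n/2\rfloor$. For smaller $\delta$, the worst exponent is $\lfloor n/(\delta+1)\rfloor-1$.

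## 1. Introduction and Related Literature

A contaminated ingredient or a compromised computer system harms both the firm where it originates and that firm's partners. Removing such a risk at its source is often cheaper than having each partner guard against it. The firm at the source may then need compensation, and the money may have to come from firms with which it has no dealings. Since firms mostly contract with direct partners, payments must be relayed through agreements that each see only a small part of the network.

Gopalakrishnan and Sankaranarayanan (2023), henceforth GS, model this situation as a cooperative game. They show that stable cost allocations always exist, and they construct one, the agreeable allocation, that partners can implement bilaterally. Each pair of partners uses one of three linear formulas, and needs to be told only which one. However, the agreeable allocation can fail to exist. GS therefore let firms within distance $\delta$ contract, and they guarantee existence when $\delta$ equals the number of firms $n$. They leave open whether a stable, bilaterally implementable mechanism exists in general. Their negative results on implementability concern particular allocations and do not limit what another mechanism could achieve.

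The definition of implementability in GS asks for contract formulas that are valid near a given parameter vector. It places no limit on how often the formulas change from one parameter vector to another. We study the quantitative form of their question. Call a complete set of contracts for the network a *schedule*. How many schedules must be prepared, so that a fully informed coordinator can always point to a stable one?

We normalize the parameters to $[0,1]$, assume that securing all firms is optimal by a margin $\varepsilon$, and let a contract use any parameter of either party. For each fixed connected network we obtain three results.

First, the required number of schedules is $(1/\varepsilon)^{\gamma^*-1}$ up to a polylogarithmic factor, where $\gamma^*$ is the fractional domination number (Theorems 3.1 and 4.1). Equivalently, the coordinator must announce
$$(\gamma^*-1)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$$
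bits, and this many suffice. The lower bound assumes no fairness, continuity or computability.

Second, affine contracts are subject to a stronger lower bound, with the ordinary domination number in place of $\gamma^*$ (Theorem 5.1). All allocations considered by GS are piecewise linear with finitely many pieces, so this is the natural class in which to extend them. It is not optimal in general.

Third, we characterize the networks on which a bounded menu suffices (Theorem 5.2). As a consequence, if one asks only for stability from finitely many formulas, the contracting radius $n$ of GS can be lowered to $\lfloor n/2\rfloor$ and no further (Corollary 6.1).

### 1.1 Overview of Related Literature

**Interdependent Security and Local Contracts.** Interdependent security games originate with Kunreuther and Heal (2003). The cooperative model and the notions of bilateral and multilateral implementability are due to GS, which is the closest earlier work. Ambrus, Gao and Milán (2022) also restrict transfers to depend on locally observed data. They study efficient risk sharing, rather than the number of arrangements needed for stability.

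**The Information Needed to Coordinate.** The logarithm of our menu size is a coordination complexity in the sense of Cummings et al. (2016), with contracting pairs as the agents. They introduce this measure and bound it for approximate matching, separable convex programs and routing. Nisan and Segal (2006) study the related problem of verifying an efficient allocation. In our problem the agents have overlapping information, and the pattern of overlaps determines the answer.

**Domination and Distributed Summation.** Ghazi et al. (2024) compute private sums on a graph either by collecting inputs at a dominating set or by splitting each input among neighbors, guided by a fractional dominating set. Their lower bound is in terms of the smaller packing number. Yao and Jafar (2023) determine the download cost of summing replicated data. Our constructions share the ideas of collecting and splitting. The lower bound needs a different argument, because our coordinator already knows every input and no firm has to learn a sum. We combine the random-order chain rule of Radhakrishnan (1997) with the standard proof of Shearer's inequality (Chung et al. 1986).

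## 2. A Model of Contract Menus

**The Security Game.** We use the private information game of GS. A set $N$ of $n\ge2$ firms occupies a directed network $\mathbb G=(N,A)$. Let $E$ be the set of *links*, the unordered pairs joined by an arc. Distances, connectivity and induced subgraphs refer to $(N,E)$, which we assume is connected.

Firm $i$ can remove its own risk at cost $\theta_i$ and block the risk from a partner $j$ at cost $\xi_{ji}$. It bears a penalty $L_i$ if it is unsecured. Set $\xi_{ij}=0$ for $(i,j)\notin A$. Write $v(S)=\sum_{i\in S}v_i$ for any vector $v$, and $\xi(S,T)=\sum_{i\in S,j\in T}\xi_{ij}$. A coalition $S$ chooses which of its members to secure, and incurs
$$c(S)=\min_{T\subseteq S}\{\theta(T)+\xi(N\setminus T,T)+L(S\setminus T)\}.\tag{1}$$
An allocation $x$ is *stable*, or in the core, if $x(N)=c(N)$ and $x(S)\le c(S)$ for all $S\subseteq N$.

Put $a_i=L_i-\theta_i$. Relative to securing everyone, leaving a set $U$ unsecured raises the total cost by
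$$s(U)=a(U)+\xi(U,N\setminus U).$$
For $\varepsilon\ge0$, let $\mathcal W_\varepsilon$ be the set of instances $(\theta,L,\xi)$ with all parameters in $[0,1]$ and $s(U)\ge\varepsilon$ for every nonempty $U$. Thus $\mathcal W_0$ consists of the instances in which securing everyone is optimal, the case to which GS reduce their analysis. On this set $c(N)=\theta(N)$.

**Schedules and Menus.** Fix an integer $\delta\ge1$. The bilateral case is $\delta=1$. Let $B(i)$ be the set of firms within distance $\delta$ of $i$, and let $B^\circ(i)=B(i)\setminus\{i\}$. The parameters of firm $i$ are $\omega_i=(\theta_i,L_i,(\xi_{ij},\xi_{ji})_j)$.

A *schedule* specifies, for every $i$ and $j\in B^\circ(i)$, a payment $t_{ij}(\omega_i,\omega_j)$ from $i$ to $j$. These functions are arbitrary, subject to $t_{ij}(\omega_i,\omega_j)=-t_{ji}(\omega_j,\omega_i)$. The schedule induces the allocation
$$x_i=\theta_i+\sum_{j\in B^\circ(i)}t_{ij}(\omega_i,\omega_j).\tag{2}$$
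We call $u_i=L_i-x_i$ the *gain* of firm $i$. A schedule *serves* an instance if (2) is stable there. A *menu* is a set of schedules, and it serves an instance if one of its members does.

Let $M(\varepsilon)$ be the least size of a menu serving all of $\mathcal W_\varepsilon$. Let $M_{\rm aff}(\varepsilon)$ be the same quantity when every $t_{ij}$ must be affine. Asymptotic statements are for $\varepsilon\to0$, with constants depending on $\mathbb G$ and $\delta$.

The agreeable allocation (GS, Theorem 5.2) is an example. On each link, $t_{ij}$ is one of $\xi_{ji}$, $-\xi_{ij}$ and $(\xi_{ji}-\xi_{ij})/2$. Hence $3^{|E|}$ schedules serve every instance in which it exists.

**Relation to Implementability in GS.** GS write an allocation as a sum of pairwise terms without requiring the terms to be antisymmetric. For efficient allocations this makes no difference. All proofs are in the electronic companion.

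**Proposition 2.1.** *Fix the link costs. Suppose that $\Psi_i=\sum_{j\in B^\circ(i)}g_{ij}(\omega_i,\omega_j)$ and $\Psi(N)=\theta(N)$ throughout a box of values of $(\theta,L)$. Then a single schedule induces $\Psi$ on that box.*

There is one further distinction. The multilateral definition of GS lets a contract use the parameters of its two parties, as ours does. Their bilateral definition lists only $\theta_i,\theta_j,L_i,L_j,\xi_{ij},\xi_{ji}$, omitting the costs of the parties' other links. Our lower bounds apply to these narrower contracts as a special case. The two notions coincide when link costs are fixed, and each of our lower bounds uses one fixed vector of link costs. So all our bounds also hold for the narrower contracts if the menu may depend on the link costs and its size is measured in the worst case over them.

**Domination Numbers.** For a nonempty connected set $U$, let $\gamma(U)$ be the least size of a set $D\subseteq U$ with $U\subseteq\bigcup_{d\in D}B(d)$. The *fractional domination number* is
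$$\gamma^*=\min\{y(N):y\ge0,\ y(B(j))\ge1\ \forall j\}=\max\{\pi(N):\pi\ge0,\ \pi(B(i))\le1\ \forall i\}.\tag{3}$$
The equality is linear programming duality. We have $1\le\gamma^*\le\gamma(N)$. Also, $\gamma^*=1$ exactly when $\gamma(N)=1$, since a feasible $y$ of total weight one has its support inside every $B(j)$.

## 3. A Lower Bound for Arbitrary Contracts

Consider a chain of firms $1,2,3,4$ with $\delta=1$, and suppose the total gain $a(N)$ is of order $\varepsilon$. No firm accepts a negative gain, so each gain is close to zero. Firm 2 must therefore pay firm 3 roughly $a_1+a_2$. Their contract sees neither $L_1$ nor $L_4$, so on the order of $1/\varepsilon$ versions of it are needed.

This argument relies on payments being forced. In a network with cycles, money can take many routes, and nonlinear contracts can divide it among them in complicated ways. The next theorem accounts for all such possibilities.

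**Theorem 3.1.** *Let $0<\varepsilon\le1/(32n^2)$ and $K=\lfloor1/(16n^2\varepsilon)\rfloor-1$. Suppose that, for every instance in $\mathcal W_\varepsilon$, a menu contains a schedule with $x_i\le L_i+\varepsilon$ for all $i$. Then the menu has at least $K^{\gamma^*-1}/(18n^2)^n$ members. In particular,*
$$M(\varepsilon)=\Omega\big(\varepsilon^{1-\gamma^*}\big).$$

In the instances we use, the security costs are fixed, positive and homogeneous, and only the penalties vary. The hypothesis is weaker than individual rationality, because a firm can always stay unsecured and pay $L_i$. The bound therefore also applies to individually rational cost sharing in the public and partial information models of GS.

The main step is to bound the number of vectors that one set of contracts can balance.

**Lemma 3.2.** *Let $Q$ be a finite set of integers and $w\in\mathbb Z^N$. For $j\in B^\circ(i)$, let $f_{ij}:Q^2\to\mathbb Z$ satisfy $f_{ij}(v,v')=-f_{ji}(v',v)$. Then at most $|Q|^{n-\gamma^*}$ vectors $z\in Q^N$ satisfy*
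$$z_i-\sum_{j\in B^\circ(i)}f_{ij}(z_i,z_j)=w_i\qquad\text{for all }i.\tag{4}$$

To see the idea, reveal the coordinates of a random solution one at a time. If $j\ne i$ is the last member of $B(i)$ to be revealed, equation (4) at $i$ discloses the payment between $i$ and $j$ beforehand. That payment carries information about $z_j$. The dual solution in (3) tells us how to randomize the order so that these disclosures add up.

## 4. Menus That Attain the Bound

**Theorem 4.1.** *For every connected network and every $\delta\ge1$,*
$$M(\varepsilon)=O\big(\varepsilon^{1-\gamma^*}\log^{\lfloor n/2\rfloor}(1/\varepsilon)\big).$$
*Together with Theorem 3.1, this gives*
$$\lim_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}=\gamma^*-1.$$

The allocations are exactly stable. The exponent does not depend on the directions of the arcs, and a linear program computes it.

The construction has two stages. In the first, an announcement of $O(\log\log(1/\varepsilon))$ bits lets each firm work out from its own parameters how much it owes. Apart from link costs paid directly to partners, these amounts are integer multiples of a unit of order $\varepsilon$. The second stage settles the integer balances. Let
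$$Z_K=\{z\in\mathbb Z^N:\ |z_i|\le K\ \forall i,\ z(N)=0\}.$$
A *clearing rule* is an antisymmetric family of functions $f_{ij}(z_i,z_j)$, $j\in B^\circ(i)$. It *clears* $z$ if $\sum_{j\in B^\circ(i)}f_{ij}(z_i,z_j)=z_i$ for all $i$.

**Lemma 4.2.** *For every integer $K\ge1$, there is a set of $O(K^{\gamma^*-1})$ clearing rules such that each $z\in Z_K$ is cleared by one of them.*

Take an optimal $y$ in (3) and pairwise coprime integers $q_i$ of order $K^{y_i}$. Up to rounding, firm $i$ accepts only multiples of the denomination $K/q_i$. Since $y(B(j))\ge1$, the denominations available to firm $j$ can be combined to pay any balance, with bounded error. The receipts of firm $i$ then take only $O(q_i)$ values, which gives $O(K^{\gamma^*})$ possibilities for the network. The balances sum to zero, and this saves a further factor of $K$.

## 5. Affine Contracts and Bounded Menus

The contracts of Section 4 involve step functions. To assess affine contracts, define
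$$\kappa=\max_{\mathcal U}\sum_{U\in\mathcal U}(\gamma(U)-1),$$
where $\mathcal U$ ranges over the partitions of $N$ into connected sets.

**Theorem 5.1.**

*(i) For every nonempty connected set $U$, $M_{\rm aff}(\varepsilon)=\Omega(\varepsilon^{1-\gamma(U)})$.*

*(ii) $M_{\rm aff}(\varepsilon)=O(\varepsilon^{-\kappa})$.*

Arbitrary contracts can lower the exponent, as the examples in Section 6 show. They do not enlarge the class of networks that admit a bounded menu.

**Theorem 5.2.**

*(i) Suppose every nonempty connected set has a member within distance $\delta$ of all its other members. Then one menu of at most $3^{|E|}$ linear schedules serves all of $\mathcal W_0$.*

*(ii) Otherwise, $M(\varepsilon)=\Omega(\log(1/\varepsilon))$.*

*For $\delta=1$, case (i) occurs exactly when the network has no induced path or cycle on four firms.*

Networks thus fall into three classes.

| Structure | Growth of $M(\varepsilon)$ in $1/\varepsilon$ |
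|---|---|
| $\gamma(U)=1$ for every connected $U$ | bounded |
| $\gamma(N)=1$, but $\gamma(U)>1$ for some connected $U$ | at least logarithmic, at most polylogarithmic |
| $\gamma(N)>1$ | polynomial, with exponent $\gamma^*-1>0$ |

In the first class, a menu as small as that of the agreeable allocation covers all instances. The second class shows that the logarithmic factor in Theorem 4.1 cannot be dropped altogether.

## 6. Multilateral Implementability and Special Networks

We can now measure the benefit of letting more distant firms contract.

**Corollary 6.1.** *Consider connected networks of $n$ firms.*

*(i) If $\delta\ge\lfloor n/2\rfloor$, each has a menu of at most $3^{|E|}$ linear schedules serving $\mathcal W_0$.*

*(ii) If $\delta<\lfloor n/2\rfloor$, the largest value of the exponent $\gamma^*-1$ is $\lfloor n/(\delta+1)\rfloor-1\ge1$. It is attained by a tree.*

Trees account for 28 of the 50 alliance networks in the case study of GS. With bilateral contracts on a tree, our bounds match up to a constant, and affine contracts are optimal to the same accuracy.

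**Corollary 6.2.** *Let $\delta=1$.*

*(i) On a tree, both $M(\varepsilon)$ and $M_{\rm aff}(\varepsilon)$ are $\Theta(\varepsilon^{1-\gamma(N)})$.*

*(ii) On a ring of $n\ge3$ firms, $M(\varepsilon)=\varepsilon^{1-n/3+o(1)}$, whereas $M_{\rm aff}(\varepsilon)=\Theta(\varepsilon^{1-\lceil n/3\rceil})$.*

*(iii) Take a connected network with domination number $d$ and add a firm linked to all others. In the resulting network, $M(\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$, whereas $M_{\rm aff}(\varepsilon)=\Omega(\varepsilon^{1-d})$.*

By part (iii), the gap between the exponents for affine and arbitrary contracts can be arbitrarily large.

## 7. Concluding Remarks

The agreeable allocation achieves stability with a fixed finite list of bilateral formulas. Once a network contains an induced path or cycle on four firms, no mechanism can extend that guarantee to all instances. On every connected network, the exponent at which the list must grow is the fractional domination number minus one.

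**Limitations.** Our bounds concern a fixed network and a small margin. We have not optimized their dependence on $n$ or the power of the logarithm. We claim neither symmetry nor polynomial-time selection for our menus. The lower bounds in Theorems 5.1(i) and 5.2(ii) set the costs of links outside the chosen set $U$ to zero. Two exponents remain undetermined in general: the one for affine contracts, and the one for the narrower contracts of Section 2 when a single menu must serve all link costs.

---

# Electronic Companion

## A. Preliminaries

We use two elementary facts.

*Routing.* If $w(U)=0$, there are payments along any spanning tree of $U$ under which each $i\in U$ pays $w_i$ on net. None exceeds $\sum_{i\in U}|w_i|$ in absolute value. Indeed, across each tree link, send the sum of $w$ on one side.

*Rounding.* Numbers that sum to zero can be rounded to multiples of $h>0$, each with error less than $h$, so that they still sum to zero. Round all of them down, and then raise the required number of non-multiples by $h$.

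**Proof of Proposition 2.1.** With link costs fixed, the $\omega_i$ vary independently. Take a mixed second difference, in $\omega_i$ and $\omega_j$, of the identity $\Psi(N)=\theta(N)$. Only $g_{ij}+g_{ji}$ contributes, so its mixed differences vanish. Hence $g_{ij}+g_{ji}=\phi_{ij}(\omega_i)+\phi_{ji}(\omega_j)$ for some functions $\phi_{ij},\phi_{ji}$.

The identity now shows that each $w_i=\sum_j\phi_{ij}(\omega_i)-\theta_i$ is constant and that $w(N)=0$. The payments $t_{ij}=g_{ij}-\phi_{ij}$ are antisymmetric, and $\Psi_i=\theta_i+\sum_jt_{ij}+w_i$. Add constant payments that route $w$. $\square$

## B. Proofs of the Lower Bounds

**Proof of Lemma 3.2.** Assume a solution exists, and let $z$ be uniformly distributed on the solutions. Put $X_{ij}=f_{ij}(z_i,z_j)$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

Let $\pi$ be strictly positive with $\pi(B(i))\le1$ for all $i$. Give each firm $j$ an independent exponential variable of rate $\pi_j$, and order the firms by decreasing value of these variables. Let $P_j$ be the set of firms preceding $j$, and let
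$$C_j=\{i\in B(j):B(i)\setminus\{j\}\subseteq P_j\}.$$
For $i\in B(j)$, firm $j$ is last in $B(i)$ with probability $\pi_j/\pi(B(i))$. Thus
$$\Pr(i\in C_j)\ge\pi_j.\tag{5}$$
All entropies below are computed for a fixed order, and expectations are over the order.

Fix $j$ and let $Y=z_{B^\circ(j)}$. Using a fixed numbering of the firms, define the nonnegative quantities
$$h_j=\mathsf I(z_j;Y),\qquad h_i=\mathsf H\big(X_{ji}\mid Y,(X_{jl})_{l\in B^\circ(j),\,l<i}\big)\quad\text{for }i\in B^\circ(j).$$
They do not depend on the random order. By (4), the payments $X_{ji}$ together determine $z_j$. The chain rule therefore gives
$$\sum_{i\in B(j)}h_i=\mathsf I(z_j;Y)+\mathsf H\big((X_{ji})_{i\in B^\circ(j)}\mid Y\big)\ge\mathsf I(z_j;Y)+\mathsf H(z_j\mid Y)=\mathsf H(z_j).\tag{6}$$

Now fix the order. Put $C=C_j\setminus\{j\}$, $X_C=(X_{ji})_{i\in C}$ and $Y'=z_{P_j\cap B^\circ(j)}$. We make two observations.

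- For $i\in C$, equation (4) at $i$ expresses $X_{ij}$ in terms of $z_{B(i)\setminus\{j\}}$. Hence $(Y',X_C)$ is a function of $z_{P_j}$.
- Since $C\subseteq P_j\cap B^\circ(j)$, the vector $X_C$ is a function of $(z_j,Y')$.

It follows that
$$\mathsf I(z_j;z_{P_j})\ge\mathsf I(z_j;Y',X_C)=\mathsf I(z_j;Y')+\mathsf H(X_C\mid Y').$$
The first term on the right is nonnegative. It equals $h_j$ if $j\in C_j$, since then $Y'=Y$. The second term is at least $\mathsf H(X_C\mid Y)\ge\sum_{i\in C}h_i$, by the chain rule and because conditioning cannot increase entropy. So $\mathsf I(z_j;z_{P_j})\ge\sum_{i\in C_j}h_i$. By (5) and (6),
$$\mathbb E\,\mathsf I(z_j;z_{P_j})\ge\pi_j\mathsf H(z_j).$$

For every order, $\mathsf H(z)=\sum_j[\mathsf H(z_j)-\mathsf I(z_j;z_{P_j})]$. Taking expectations and using $\pi_j\le1$,
$$\mathsf H(z)\le\sum_j(1-\pi_j)\mathsf H(z_j)\le(n-\pi(N))\log|Q|.$$
Mixing an optimal dual solution of (3) with the constant vector $1/n$ gives strictly positive feasible vectors with $\pi(N)$ arbitrarily close to $\gamma^*$. Since $\mathsf H(z)$ is the logarithm of the number of solutions, the lemma follows. $\square$

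All three lower bounds on menus use the following *test instances*. Fix a nonempty connected set $U$ and put $\rho=1/(16n^2)$. Let $\theta_i=1/2$ for all $i$. Let $\xi_{ij}=1/(4n)$ on arcs inside $U$, and $\xi_{ij}=0$ on other arcs. Let $L_i=1$ for $i\notin U$. Given $b\in[-\rho,\rho]^U$, set
$$L_i=\tfrac12+a_i^0+b_i,\qquad a_i^0=\tfrac12\sum_j(\xi_{ji}-\xi_{ij}),\qquad i\in U.$$
Under a fixed schedule, the gain $u_i$ depends only on the coordinates $b_j$ with $j\in B(i)\cap U$.

**Lemma B.1.** *If $0<\varepsilon\le\rho$ and $b(U)\ge\varepsilon$, the test instance belongs to $\mathcal W_\varepsilon$. Every stable allocation for it has $u\ge0$ and $u(U)=b(U)$.*

**Proof.** Since $|a_i^0|\le1/8$, all parameters lie in $[0,1]$. For $T\subseteq U$,
$$s(T)=b(T)+\tfrac12\big[\xi(T,U\setminus T)+\xi(U\setminus T,T)\big].$$
This equals $b(U)$ when $T=U$. For nonempty $T\ne U$, connectivity gives $s(T)\ge1/(8n)-n\rho\ge\varepsilon$. For arbitrary $T\subseteq N$, we have $s(T)=s(T\cap U)+|T\setminus U|/2$. This proves membership.

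Stability gives $x_i\le c(\{i\})\le L_i$, so $u\ge0$. It also gives $x(U)\le\theta(U)$ and $x(N\setminus U)\le\theta(N\setminus U)$. Since $x(N)=\theta(N)$, both are equalities. Hence $u(U)=a(U)=b(U)$. $\square$

**Proof of Theorem 3.1.** Take $U=N$ and $b_i=\varepsilon(z_i+1)$ for $z\in Z_K$. These instances belong to $\mathcal W_\varepsilon$ by Lemma B.1. There are at least $(K/n)^{n-1}$ of them, since the first $n-1$ coordinates can be any integers in $[-K/n,K/n]$.

Fix a schedule. Let $f_{ij}(z_i,z_j)$ be $t_{ij}/\varepsilon$ rounded toward zero, which preserves antisymmetry. Suppose that at $z$ the schedule gives $u_i\ge-\varepsilon$ for all $i$. Payments cancel, so $u(N)=a(N)=n\varepsilon$, and therefore $|u_i|\le2n\varepsilon$. Moreover,
$$u_i/\varepsilon=a_i^0/\varepsilon+1+z_i-\sum_jt_{ij}/\varepsilon.$$
So the integer $w_i=z_i-\sum_jf_{ij}(z_i,z_j)$ satisfies $|w_i+a_i^0/\varepsilon+1|<3n$.

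There are at most $(6n)^n$ such vectors $w$. By Lemma 3.2, the schedule meets the requirement on at most $(6n)^n(3K)^{n-\gamma^*}$ of our instances. The size of the menu is thus at least
$$\frac{(K/n)^{n-1}}{(6n)^n(3K)^{n-\gamma^*}}\ge\frac{K^{\gamma^*-1}}{(18n^2)^n}.\qquad\square$$

**Proof of Theorem 5.1(i).** Put $k=|U|$ and $d=\gamma(U)$, and let $\varepsilon\le\rho/4$. The set of $b\in[-\rho,\rho]^U$ with $\varepsilon\le b(U)\le2\varepsilon$ has volume at least $(\rho/k)^{k-1}\varepsilon$. We show that an affine schedule serves a subset of volume $O(\varepsilon^d)$, uniformly in its coefficients.

The gains on $U$ have the form $\Lambda b+\lambda$, where $\Lambda_{ij}=0$ unless $j\in B(i)$. By Lemma B.1, on a served instance these gains sum to $b(U)$, and each lies in $[0,2\varepsilon]$. If some column of $\Lambda$ does not sum to one, the served instances lie in a hyperplane and have volume zero.

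Otherwise, choose $j_r,i_r\in U$ for $r=1,\dots,d$ as follows. Since $r-1<\gamma(U)$, some $j_r\in U$ lies outside $B(i_1)\cup\dots\cup B(i_{r-1})$. Since its column sums to one, some $i_r$ has $\Lambda_{i_rj_r}\ge1/k$. The matrix $(\Lambda_{i_sj_r})_{s,r}$ is triangular, with determinant at least $k^{-d}$. In particular, the $j_r$ are distinct.

Fix the other $k-d$ coordinates of $b$. The served values of $(b_{j_1},\dots,b_{j_d})$ then have volume at most $(2k\varepsilon)^d$. The schedule therefore serves volume at most $(2\rho)^{k-d}(2k\varepsilon)^d$. Comparing volumes proves the claim. $\square$

**Proof of Theorem 5.2(ii).** Take a connected $U$ with $\gamma(U)\ge2$. For each $i\in U$, fix $j(i)\in U\setminus B(i)$. Put $k=|U|$ and $K=\lfloor\rho/\varepsilon\rfloor$. Consider the test instances $b=\varepsilon z$ with $z\in\{-K,\dots,K\}^U$ and $z(U)\ge1$. Give $z$ the weight $1/z(U)$. We may choose $k-1$ coordinates freely in $[-K/(2k),K/(2k)]$ and choose $z(U)$ freely in $[1,K/2]$. So the total weight is at least $(K/(2k))^{k-1}\ln(K/2)$.

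Take a menu of size $M(\varepsilon)$ serving $\mathcal W_\varepsilon$. Label each $z$ with a schedule that serves it and with a firm $i$ whose gain is largest in $U$. Lemma B.1 gives $u_i\le\varepsilon z(U)\le ku_i$.

Fix a label and a line on which only $z_{j(i)}$ varies. Under the labeled schedule, $u_i$ is constant on this line. The points of the line with that label therefore have values $z(U)$ that are distinct positive integers within a factor $k$ of one another. If the least of these is $\sigma$, there are at most $k\sigma$ such points, each of weight at most $1/\sigma$. Their total weight is at most $k$.

There are $kM(\varepsilon)$ labels, with $(2K+1)^{k-1}$ lines for each. Hence
$$k^2(2K+1)^{k-1}M(\varepsilon)\ge(K/(2k))^{k-1}\ln(K/2),$$
and $M(\varepsilon)=\Omega(\log(1/\varepsilon))$. $\square$

## C. Proofs of the Upper Bounds

**Proof of Lemma 4.2.** Number the firms $1,\dots,n$ and let $y$ be optimal in (3). Let $q_i$ be the least power of the $i$th prime that is at least $K^{y_i}$, allowing $q_i=1$. Put
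$$R=\prod_{i\in N}q_i,\qquad R_j=\prod_{i\in B(j)}q_i.$$
Then $K\le R_j\le R=O(K^{\gamma^*})$.

For each firm $j$ and each integer $v\in[-K,K]$, fix integers $k_{ji}(v)$ with
$$\frac{\lfloor R_jv/K\rfloor}{R_j}=\sum_{i\in B(j)}\frac{k_{ji}(v)}{q_i},\qquad|k_{ji}(v)|\le nq_i.\tag{7}$$
A representation exists because the numbers $R_j/q_i$, $i\in B(j)$, have no common factor. To obtain the bound, reduce the terms with $i\ne j$ to $[0,1)$ and absorb their integer parts in the term $i=j$. That term is then at most $n$ in absolute value, since the left side lies in $[-1,1]$.

Put $g_{ji}(v)=\lfloor Kk_{ji}(v)/q_i\rfloor$. By (7) and $R_j\ge K$,
$$0\le v-\sum_{i\in B(j)}g_{ji}(v)<n+1.\tag{8}$$
Consider the rule $f^0_{ij}=g_{ij}(z_i)-g_{ji}(z_j)$. At $z\in Z_K$, it leaves firm $i$ with the integer balance
$$w_i=z_i-\sum_{j\in B^\circ(i)}f^0_{ij}=\Big[z_i-\sum_{j\in B(i)}g_{ij}(z_i)\Big]+\sum_{j\in B(i)}g_{ji}(z_j),$$
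and $w(N)=0$. Let $m_i=\sum_{j\in B(i)}k_{ji}(z_j)$. Then $|m_i|\le n^2q_i$, and (8) gives
$$|w_i-Km_i/q_i|\le2n.\tag{9}$$

We count the possible vectors $w$. By (9) and $w(N)=0$, the integer $J=\sum_im_iR/q_i$ satisfies $|J|\le2n^2R/K$. It therefore takes $O(R/K)$ values. Since $R/q_i$ is coprime to $q_i$, the value of $J$ determines each $m_i$ modulo $q_i$. This leaves at most $2n^2+1$ choices for each $m_i$. Given $m_i$, (9) leaves at most $4n+1$ choices for $w_i$.

So only $O(R/K)=O(K^{\gamma^*-1})$ vectors $w$ occur. For each of them, form a rule by adding to $f^0$ constant payments that route $w$. These rules clear all of $Z_K$. $\square$

We next reduce cost sharing to clearing. A *link flow* is a family of numbers $p_{ij}=-p_{ji}$ on the links, with $-\xi_{ij}\le p_{ij}\le\xi_{ji}$. Its allocation is $x_i=\theta_i+\sum_jp_{ij}$, and its gains are $u_i=a_i-\sum_jp_{ij}$. The *slack* of a link is the distance from $p_{ij}$ to the nearer end of its interval.

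**Lemma C.1.** *Let $\varepsilon\ge0$ and take an instance in $\mathcal W_\varepsilon$. Every link flow with $u\ge0$ has a stable allocation. Some link flow has $u_i\ge\varepsilon/n$ for all $i$.*

**Proof.** Suppose $u\ge0$ and $T\subseteq S$. Payments inside $T$ cancel, so $x(T)\le\theta(T)+\xi(N\setminus T,T)$. Also $x(S\setminus T)\le L(S\setminus T)$. By (1), $x(S)\le c(S)$. Finally, $x(N)=\theta(N)=c(N)$.

In our notation, the feasibility theorem of Gale (1957) states that a link flow with $\sum_jp_{ij}\le a_i'$ for all $i$ exists if and only if $a'(U)+\xi(U,N\setminus U)\ge0$ for all $U\subseteq N$. This condition holds for $a_i'=a_i-\varepsilon/n$. $\square$

A *pattern* declares each link to be free, fixed at its lower bound, or fixed at its upper bound. There are $3^{|E|}$ patterns. Let $F$ be the set of free links, and call the components of $(N,F)$ *blocks*. A pattern determines the number
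$$\eta=2^{-|E\setminus F|}\varepsilon/n.$$

**Lemma C.2.** *For each nonempty connected set $U$, fix a nonempty $D(U)\subseteq U$. For every $\varepsilon\ge0$ and every instance in $\mathcal W_\varepsilon$, there are a pattern and a link flow conforming to it such that:*

*(a) in each block $U$, all firms in $D(U)$ have a common gain $\mu_U\ge\eta$, and all other firms have gain $\eta$;*

*(b) each free link $ij$ has slack at least $\min(u_i,u_j)/2$.*

**Proof.** Start with all links free and the flow given by Lemma C.1. We maintain a conforming link flow $p$ whose gains are all at least the current $\eta$.

Redistribute the total gain of each block as in (a). The resulting $\mu_U$ is at least $\eta$. By routing, these target gains are produced by antisymmetric payments $p'$ that differ from $p$ only on free links. The payments $p'$ may violate the bounds. Move along the segment from $p$ to $p'$, on which all gains remain at least $\eta$. Stop at the first point, possibly $p$ itself, where some free link $ij$ has slack at most $\min(u_i,u_j)/2$. By continuity, all bounds hold up to and including that point.

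If there is no such point, $p'$ is a link flow satisfying (a) and (b). Otherwise, move the payment on $ij$ to its nearer bound and declare the link fixed. No gain falls by more than half, and $\eta$ is halved, so the invariant holds. Repeat with the new pattern. At most $|E|$ links can be fixed, so the process ends. $\square$

For the pattern and flow of Lemma C.2, let $\bar p_{ij}=p_{ij}$ on fixed links and $\bar p_{ij}=0$ on all other pairs. Define
$$\hat a_i=a_i-\sum_j\bar p_{ij},\qquad r_i=\sum_{j:\,ij\in F}p_{ij}=\hat a_i-u_i.$$
Given the pattern, $\bar p_{ij}$ is a linear function of $(\xi_{ij},\xi_{ji})$, and $\hat a_i$ is a linear function of $\omega_i$. Also, $|r_i|\le n-1$, and $r(U)=0$ for each block $U$.

**Lemma C.3.** *Suppose that $r'(U)=0$ and $\sum_{i\in U}|r_i'-r_i|\le\frac12\min_{i\in U}u_i$ for each block $U$. Then the allocation $x_i'=\theta_i+\sum_j\bar p_{ij}+r_i'$ is stable.*

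**Proof.** Route $r'-r$ along a spanning tree of free links in each block, and add these payments to $p$. By Lemma C.2(b), the result is a link flow. Its allocation is $x'$, and its gains $u-(r'-r)$ are nonnegative. Apply Lemma C.1. $\square$

Stability depends only on net payments. We may therefore implement $x'$ along any routes, including routes that leave a block.

**Proof of Theorem 4.1.** Let $0<\varepsilon\le1/2$. Let $h$ be the largest integer power of two not exceeding $2^{-|E|}\varepsilon/(2n^2)$. Put $K=n/h$, an integer of order $1/\varepsilon$.

Take an instance in $\mathcal W_\varepsilon$ and apply Lemma C.2 with $D(U)=U$. For each block with at least two firms, let $h_U$ be the largest integer power of two not exceeding $\mu_U/(2n)$. Since $\eta\le\mu_U\le u(N)=a(N)\le n$, we have $h\le h_U\le1/2$. On this block, round $r$ to multiples $r'$ of $h_U$ with $r'(U)=0$. The total error is at most $nh_U\le\mu_U/2$. On singleton blocks, put $r_i'=r_i=0$. By Lemma C.3, $x'$ is stable. Moreover, $z=r'/h$ belongs to $Z_K$.

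For $i$ in a nonsingleton block $U$, we have $(\hat a_i-r_i)/h_U=\mu_U/h_U\in[2n,4n)$. Hence
$$e_i=\lfloor\hat a_i/h_U\rfloor-r_i'/h_U$$
is an integer in $\{0,\dots,4n\}$, and
$$z_i=(h_U/h)\big(\lfloor\hat a_i/h_U\rfloor-e_i\big).\tag{10}$$

The menu has one schedule for each choice of a pattern, scales $h_U$, offsets $e_i$, and a clearing rule $f$ from Lemma 4.2. Given these choices, (10) defines $z_i$ as a function of $\omega_i$ alone, with $z_i=0$ on singleton blocks. The schedule is
$$t_{ij}=\bar p_{ij}+h\,f_{ij}(z_i,z_j),$$
where $f_{ij}$ is taken to be zero if an argument lies outside $[-K,K]$. For the instance above, the choices we derived, together with a rule that clears $z$, induce $x'$. So the menu serves $\mathcal W_\varepsilon$.

There are $O(1)$ choices of pattern and offsets. There are at most $\lfloor n/2\rfloor$ scales, each with $O(\log(1/\varepsilon))$ possible values, and $O(K^{\gamma^*-1})$ rules. Multiplying these counts gives the bound. $\square$

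**Proof of Theorem 5.1(ii).** For each connected $U$, choose $D(U)\subseteq U$ of size $\gamma(U)$ as in the definition of $\gamma(U)$. For $i\in U\setminus D(U)$, choose $d(i)\in D(U)\cap B(i)$. Apply Lemma C.2 with these sets.

In each block $U$, let every $i\notin D(U)$ pay $r_i=\hat a_i-\eta$ to $d(i)$. Given the pattern, this payment is an affine function of $\omega_i$. The amount still owed by $d\in D(U)$ is
$$w_d=r_d+\sum_{i:\,d(i)=d}r_i.$$
These amounts are at most $n^2$ in absolute value, and they sum to zero over $D(U)$. Round them to multiples of $\eta/(2n)$ with sum zero, and route the rounded amounts by constant payments. Add the payments $\bar p$.

The total error in a block is at most $\eta/2$, so Lemma C.3 shows that this affine schedule serves the instance. For each pattern, the rounded amounts in block $U$ take $O(\varepsilon^{1-\gamma(U)})$ values. Taking the product over blocks and summing over patterns gives $O(\varepsilon^{-\kappa})$ schedules. $\square$

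**Proof of Theorem 5.2(i) and the characterization.** Here $\gamma(U)=1$ for every connected $U$. Use the preceding construction with $\varepsilon=0$, so that $\eta=0$. Each $D(U)$ is a single firm $d$, and $w_d=0$. No rounding or constant payment is needed. The schedule is linear, depends only on the pattern, and reproduces the stable allocation of the flow in Lemma C.2. So $3^{|E|}$ schedules serve $\mathcal W_0$.

Let $\delta=1$. An induced path or cycle on four firms is a connected set with $\gamma(U)=2$. Conversely, a connected graph with neither of these as an induced subgraph has a vertex adjacent to all others (Wolk 1965). Apply this to each connected induced subgraph. $\square$

## D. Proofs of the Corollaries

We use two results of Meir and Moon (1975). First, a tree on $n\ge\delta+1$ vertices has a set of at most $\lfloor n/(\delta+1)\rfloor$ vertices such that every vertex is within distance $\delta$ of the set. Second, the domination number of a tree equals the largest number of vertices with pairwise disjoint closed neighborhoods.

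**Proof of Corollary 6.1.** A spanning tree of a connected set $U$ has radius at most $\lfloor|U|/2\rfloor\le\lfloor n/2\rfloor$. So (i) follows from Theorem 5.2(i).

For (ii), let $m=\lfloor n/(\delta+1)\rfloor$, which is at least 2. Applying the first result to a spanning tree gives $\gamma^*\le\gamma(N)\le m$. For equality, take $m$ disjoint paths of $\delta+1$ firms each. Join their first firms in a path, and attach any remaining firms as leaves. The last firms of the $m$ paths are pairwise at distance at least $2\delta+1$. Giving each of them weight one is feasible for the maximization in (3), so $\gamma^*\ge m$. $\square$

**Proof of Corollary 6.2.** (i) The second result and (3) give $\gamma^*=\gamma(N)$. A partition of a tree into $k$ connected sets arises by deleting $k-1$ links, and deleting a link raises the domination number by at most one. Hence $\kappa\le\gamma(N)-1$. Apply Theorems 3.1 and 5.1(ii), using $M\le M_{\rm aff}$.

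(ii) The constant vector $1/3$ is feasible for both programs in (3), so $\gamma^*=n/3$. A path or ring on $k$ firms has domination number $\lceil k/3\rceil$. The function $\lceil k/3\rceil-1=\lfloor(k-1)/3\rfloor$ is superadditive on the positive integers, so $\kappa=\lceil n/3\rceil-1=\gamma(N)-1$. Apply Theorems 3.1, 4.1 and 5.1.

(iii) The added firm makes $\gamma^*=1$, so Theorem 4.1 gives the first claim. The original firms form a connected set $U$ with $\gamma(U)=d$, so Theorem 5.1(i) gives the second. $\square$
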